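\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\xCI}{\mathrm{xCI}}
\newcommand{\toP}{\xrightarrow{P}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Two Pairs Suffice: A Direct Consistency Proof for the Group Conditional Concordance Index under Non-Informative Censoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-conditional concordance index (xCI) measures how well a survival model ranks the members of one group against those of another. Wang et al.\ showed that its inverse probability of censoring weighted (IPCW) estimator is consistent up to a finite horizon. They assume i.i.d.\ sampling, censoring that is independent of event time and score within groups, positivity, and uniformly consistent Kaplan--Meier censoring curves. Their proof applies a law of large numbers for U-statistics to an oracle estimator and then bounds the plug-in error. We prove the same theorem, under the same assumptions, with one second-moment calculation in place of both stages. A rescaling that cancels from the estimator puts every estimated weight in $[0,1]$, and symmetry then reduces the problem to two disjoint pairs of individuals. The argument also covers scores fitted on the evaluation sample, provided they converge to a score that meets the assumptions and has no ties among the pairs compared.
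\end{abstract}

\section{Introduction}
When a risk score decides who is treated first, patients from different groups compete for the same place in the queue. Accuracy within each group does not settle whether these comparisons are fair. \citet{wang} therefore study the xCI: the probability that a member of group $a$ receives a higher score than a member of group $b$, given that the former has the earlier event. Right censoring hides the order of some pairs, so they divide each observed pair by an estimate of its probability of being observed.

Their main statistical result, Proposition~4.2 of that paper, is that this estimator is consistent for the xCI truncated at a finite time. It requires i.i.d.\ data, non-informative censoring within groups, positivity, and uniformly consistent censoring curves. The difficulty is that the terms of the estimator are dependent in two ways. Pairs may share an individual, and all pairs share the estimated censoring curves. The usual proof has one stage for each kind of dependence.

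In this paper, we treat both at once, under the same assumptions. Censoring curves are monotone, so dividing all weights by the weight at the horizon makes them lie in $[0,1]$ in every sample. This does not change the estimator, which is a ratio. The mean squared error of an average of these terms is then, up to $4/n$, a single expectation involving the pairs $(1,2)$ and $(3,4)$. Bounded convergence shows that it tends to zero. No oracle estimator is formed, and no theorem on U-statistics is used.

\section{Preliminaries}
Individual $i\in\{1,\dots,n\}$ has an event time $T_i\ge0$, a censoring time $U_i\ge0$, a label $G_i$ in a finite set $\mathcal G$, and a real risk score $R_i$. Put $O_i=\min(T_i,U_i)$ and $\Delta_i=I(T_i\le U_i)$. The censoring curve of group $g$ is $K_g(t)=\Pr(U>t\mid G=g)$. Its Kaplan--Meier (KM) estimator, computed from the data $(O_i,1-\Delta_i)$ of that group, is
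\begin{equation}\label{eq:km}
\widehat K_g(t)=\prod_{s\le t}\left(1-\frac{\#\{i:G_i=g,\ O_i=s,\ \Delta_i=0\}}{\#\{i:G_i=g,\ O_i\ge s\}}\right),
\end{equation}
where $s$ runs over the distinct observed censoring times in the group. It is nonincreasing in $t$ and does not depend on the order of the individuals.

Fix a horizon $\tau<\infty$ and groups $a,b$, possibly equal. Write $H=K_aK_b$ and $\widehat H=\widehat K_a\widehat K_b$. For $i\ne j$ let
\[
A_{ij}=\{T_i<T_j,\ T_i<\tau,\ G_i=a,\ G_j=b\},\qquad
B_{ij}=A_{ij}\cap\{U_i\ge T_i,\ U_j>T_i\}.
\]
The target is
\[
\xCI_{a,b,\tau}(R)=\Pr(R_1>R_2\mid A_{12}),
\]
whose definition presupposes $\Pr(A_{12})>0$. The event $B_{ij}$ is observable: it equals $\{\Delta_i=1,\ O_i<O_j,\ O_i<\tau,\ G_i=a,\ G_j=b\}$, and $O_i=T_i$ on it. The IPCW estimator in equation~(7) of \citet{wang} is therefore
\begin{equation}\label{eq:est}
\widehat{\xCI}_{a,b,\tau}
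=\frac{\sum_{i\ne j}I(R_i>R_j)\,I(B_{ij})/\widehat H(T_i)}
{\sum_{i\ne j}I(B_{ij})/\widehat H(T_i)}.
\end{equation}
Throughout, a term containing $I(B_{ij})$ is zero off $B_{ij}$. The estimator may be given any value when \eqref{eq:est} is undefined.

\section{Related Work}
\subsection{Consistency of Weighted Pairwise Estimators}
Censoring weights for concordance, and the cancellation of censoring probabilities that motivates them, appear in \citet{uno}; see also \citet{gerds}. The analysis of \citet{uno} uses a uniform law of large numbers for U-processes \citep{nolan}. \citet{faruk} take the same route to almost sure convergence of a time-dependent index, assuming a deterministic lower bound on the estimated censoring curve.

The simplest complete arguments we know, and the closest to ours, have two stages. \citet[Appendix~B]{wang} first apply a law of large numbers for generalized U-statistics to sums with the true weights. They then show that the estimated weights converge uniformly and transfer the limit. For win statistics, \citet[Web Appendix~A1]{fang} likewise show mean-square convergence with the true weights, and then control the substitution of fitted curves that stay away from zero with high probability.

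\subsection{Symmetry and Second Moments}
Sorting the terms of a variance by shared indices goes back to \citet{hoeffding}. Expanding the square of an exchangeable average, so that only the asymptotic independence of two terms matters, is a standard device in propagation of chaos \citep[Proposition~2.2]{sznitman}. \citet{lafaye} use symmetry to handle averages containing an estimated location parameter. We borrow these ideas but invoke none of these results. Our contribution is to observe that, after rescaling, the device applies directly to \eqref{eq:est}.

\section{IPCW Estimation of the xCI}
\subsection{Consistency}
\paragraph{Assumptions.} These are the hypotheses of \citet[Proposition~4.2]{wang}.
\begin{enumerate}
\item \textbf{Sampling.} The vectors $(T_i,U_i,G_i,R_i)$ are i.i.d., and groups $a$ and $b$ have positive probability.
\item \textbf{Censoring.} We have $U\perp(T,R)\mid G$, and $K_a,K_b\ge\kappa$ on $[0,\tau]$ for some $\kappa>0$.
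\item \textbf{Estimated curves.} For $g\in\{a,b\}$, $\sup_{t\in[0,\tau]}|\widehat K_g(t)-K_g(t)|\toP0$.
\end{enumerate}

\begin{prop}[Wang et al.]\label{prop:main}
If Assumptions 1--3 hold, then $\widehat{\xCI}_{a,b,\tau}\toP\xCI_{a,b,\tau}(R)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Proof intuition.}
Multiply both sums in \eqref{eq:est} by $\widehat H(\tau)$, so that every term lies in $[0,1]$. Two terms picked at random usually involve four different individuals. They are then linked only through $\widehat H$, which has a deterministic limit, so they are asymptotically independent. An average of bounded terms with this property concentrates at their limiting mean.

\subsection{Fitted Risk Scores}
Let $\widehat R_1,\dots,\widehat R_n$ be scores that may depend on $n$ and on the whole sample.

\begin{prop}\label{prop:fitted}
Suppose that Assumptions 1--3 hold for $R$, that $\Pr(R_1=R_2\mid A_{12})=0$, and that
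\begin{equation}\label{eq:scores}
\frac1n\sum_{i=1}^n\Pr(|\widehat R_i-R_i|>\varepsilon)\to0\qquad\text{for every }\varepsilon>0.
\end{equation}
Then \eqref{eq:est}, computed with $\widehat R$ in place of $R$, converges in probability to $\xCI_{a,b,\tau}(R)$. Condition \eqref{eq:scores} holds when $\widehat R_i=\widehat\beta^\top X_i$ and $R_i=\beta_0^\top X_i$, with i.i.d.\ covariates $X_i\in\mathbb R^d$ and $\widehat\beta\toP\beta_0$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:fitted}.
\end{proof}

\paragraph{Proof intuition.}
Only two pairs enter the main argument. With probability tending to one, the fitted and limiting scores order them in the same way.

\medskip
The linear case is Proposition~B.1 of \citet{wang}, with Assumptions 1--3 imposed on the limiting score. The proof given there applies the i.i.d.\ result to the scores $\widehat\beta^\top X_i$, which need not be independent when $\widehat\beta$ is fitted on the same sample. Our argument does not require their independence.

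\section{Discussion}
Our proof shares two elementary steps with the earlier ones: computing the probability that a pair is observed, and dividing two limits. The simplification lies between them. The oracle sums, their law of large numbers, and the lemma comparing them with the actual sums are replaced by the single display \eqref{eq:square}. The rescaling is what permits this, because it lets us take expectations of the estimated terms themselves. Averaging over all ordered pairs also removes the random group sizes and treats $a=b$ and $a\ne b$ alike.

One point needs checking in either proof. An event at time $t$ in group $a$ is observed with probability $K_a(t-)$, whereas the weight uses $K_a(t)$. \citet{wang} equate the two without comment. This is immediate if event times or censoring times have a continuous distribution. Lemma~\ref{lem:ties} shows that it follows from Assumptions 1--3 in general, so we add no continuity hypothesis.

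Our scope is limited to convergence in probability, and Assumption~3 remains a hypothesis, as in the original theorem. We claim no simplification of the other two propositions in the main text of \citet{wang}. Their Proposition~4.1, which writes the concordance index as a weighted average of xCIs, is already a one-line partition of the comparable pairs. Their Proposition~5.1, a formula for a log-normal model, is only an approximation, because it treats a Gaussian variable conditioned on a half-plane as Gaussian. In their notation, take $\beta_1=\hat\beta_1=0$, $\beta_2=-\hat\beta_2=1$ and $\sigma^2=\sigma_z^2=1/2$. The xCI is then $\Pr(Z<0\mid Z+Z'<0)=3/4$ for independent standard normals $Z,Z'$, while the formula gives $\Phi(1/\sqrt{\pi-1})\approx0.753$. The consistency theorem depends on neither proposition.

\section{Conclusion}
Under the original Assumptions 1--3, consistency of the IPCW estimator of the xCI follows from a calculation on two disjoint pairs. That calculation uses only that the estimated censoring curves are monotone, symmetric in the sample, and consistent.

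\appendix
\section{Proof of Proposition~\ref{prop:main}}\label{app:main}
\subsection{The two-pair calculation}
\begin{proof}
Take $c_{ij}=I(R_i>R_j)$ for the numerator and $c_{ij}=1$ for the denominator. With $0/0=0$, set
\[
\widehat V_{ij}=c_{ij}\,I(B_{ij})\,\frac{\widehat H(\tau)}{\widehat H(T_i)},
\qquad
S_n=\frac1{n(n-1)}\sum_{i\ne j}\widehat V_{ij},
\]
and define $V_{ij}$ likewise with $H$ in place of $\widehat H$. Since $T_i<\tau$ on $B_{ij}$, monotonicity gives $\widehat V_{ij},V_{ij}\in[0,1]$. Assumption~3 and the bound $H\ge\kappa^2$ on $[0,\tau]$ give $\widehat V_{ij}-V_{ij}\toP0$ for each fixed pair.

Condition on $(T_k,G_k,R_k)_{k=1,2}$. By Assumptions 1 and 2, $B_{12}$ has conditional probability $I(A_{12})K_a(T_1-)K_b(T_1)=I(A_{12})H(T_1)$; for distributions with atoms, this equality is Lemma~\ref{lem:ties}. Hence
\[
m:=\E V_{12}=H(\tau)\,\E[c_{12}I(A_{12})].
\]

Expand $(S_n-m)^2$ as the average of the products $(\widehat V_{ij}-m)(\widehat V_{kl}-m)$, each of which lies in $[-1,1]$. The two pairs share an index in a fraction at most $4/n$ of the products. By symmetry, all the other products have the same expectation. Bounded convergence now gives
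\begin{equation}\label{eq:square}
\begin{aligned}
\E(S_n-m)^2&\le\frac4n+\Bigl|\E\bigl[(\widehat V_{12}-m)(\widehat V_{34}-m)\bigr]\Bigr|\\
&\longrightarrow\Bigl|\E\bigl[(V_{12}-m)(V_{34}-m)\bigr]\Bigr|=0,
\end{aligned}
\end{equation}
because $V_{12}$ and $V_{34}$ are independent with mean $m$.

Thus $S_n\toP m$ for both choices of $c$. With probability tending to one, the denominator version of $S_n$ is positive. In that case $\widehat H(\tau)>0$ cancels, and \eqref{eq:est} is the ratio of the two versions. Therefore
\[
\widehat{\xCI}_{a,b,\tau}\toP
\frac{H(\tau)\Pr(R_1>R_2,\ A_{12})}{H(\tau)\Pr(A_{12})}=\xCI_{a,b,\tau}(R).\qedhere
\]
\end{proof}

\subsection{Ties between event and censoring times}
\begin{lemma}\label{lem:ties}
Under Assumptions 1--3, with the KM estimator \eqref{eq:km}, $K_a(T-)=K_a(T)$ almost surely on $\{G=a,\ T<\tau\}$.
\end{lemma}
\begin{proof}
All probabilities and counts refer to group $a$, and $K_a(0-)=\widehat K_a(0-)=1$. Since $K_a$ has countably many jumps, it suffices to rule out a jump point $t<\tau$ with $\Pr(T=t)>0$. At such a point $\Pr(O\ge t)>0$, so with probability tending to one \eqref{eq:km} gives
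\[
1-\frac{\widehat K_a(t)}{\widehat K_a(t-)}=\frac{\#\{i:U_i=t<T_i\}}{\#\{i:U_i\ge t,\ T_i\ge t\}}.
\]
By Assumption~3, the left side tends in probability to $\lambda=\Pr(U=t\mid U\ge t)>0$. The right side is a ratio of sample proportions, and by Assumption~2 it tends to $\lambda\Pr(T>t\mid T\ge t)<\lambda$. This is a contradiction.
\end{proof}

\begin{remark}
Some versions of the KM estimator remove tied events from the risk set before counting censorings. For these, use the weight $1/\{\widehat K_a(t-)\widehat K_b(t)\}$, with a left limit as in \citet{gerds}. If Assumptions 1--3 hold for that version, the two-pair calculation applies with $H(t)=K_a(t-)K_b(t)$, and Lemma~\ref{lem:ties} is not needed.
\end{remark}

\section{Proof of Proposition~\ref{prop:fitted}}\label{app:fitted}
\begin{proof}
Relabel the individuals, together with their fitted scores, by an independent uniform random permutation. The estimator is unchanged, and the vectors $(T_i,U_i,G_i,R_i)$ remain i.i.d. The vectors $(T_i,U_i,G_i,R_i,\widehat R_i)$ are now exchangeable, and \eqref{eq:scores} says that $\widehat R_1-R_1\toP0$. For every $\varepsilon>0$,
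\begin{multline*}
\Pr\bigl(A_{12},\ I(\widehat R_1>\widehat R_2)\ne I(R_1>R_2)\bigr)\\
\le\Pr(A_{12},\ |R_1-R_2|\le2\varepsilon)+2\Pr(|\widehat R_1-R_1|>\varepsilon).
\end{multline*}
Let $n\to\infty$ and then $\varepsilon\downarrow0$. By the no-ties hypothesis, the left side tends to zero.

In the numerator in Appendix~\ref{app:main}, use $I(\widehat R_i>\widehat R_j)$ in $\widehat V_{ij}$ and leave $V_{ij}$ as it is. The terms still lie in $[0,1]$, their joint law is invariant under relabeling, and $\widehat V_{ij}-V_{ij}\toP0$ for each fixed pair. These are the only properties of $\widehat V_{ij}$ used in \eqref{eq:square}, so the limit is the same.

In the linear case, for every $M>0$, each probability in \eqref{eq:scores} is at most
\[
\Pr(\|\widehat\beta-\beta_0\|>\varepsilon/M)+\Pr(\|X_1\|>M).
\]
Letting $n\to\infty$ and then $M\to\infty$ proves \eqref{eq:scores}.
\end{proof}

\end{document}
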